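\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Evaluation of Finitely Convex Functions\\ in Logarithmic Expected Time:\\ Smooth Kernels, Diffuse Inputs, Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing a $c$-transform and finding a buyer's choice from a menu both mean evaluating a finitely convex function $f(x)=\max_{i\le n}\{\Phi(x,y^i)-p_i\}$. Suppose that the $y^i$ lie in a space of fixed dimension and that $\nabla_y\Phi$ is bounded and Lipschitz in $y$. We show (Theorem~\ref{thm:main}) that arbitrary support points and intercepts can be arranged, in time $O(n\log^2 n)$ and with high probability, into a search graph of size $O(n)$ that evaluates $f$ exactly at every $x$. Evaluation takes expected time $O(\log n)$ whenever $x$ is random and each $\nabla_y\Phi(x,y^i)$ has a density bounded by a constant. The bound, including its dependence on the density, is optimal in the oracle model (Theorem~\ref{thm:lower}). In every fixed dimension this gives (i) exact $c$-transforms between two $m$-point samples from bounded densities in time $O(m\log^2m)$, with high probability, for any $C^2$ cost with invertible mixed Hessian on compact convex domains, and (ii) exact nearest neighbor search with linear space and logarithmic expected time, for worst-case data and queries drawn from a bounded density on a ball.
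\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the basic computation behind applications of generalized convexity: taking a generalized conjugate. Given a kernel $\Phi$, support points $y^1,\dots,y^n\in\R^d$ and intercepts $p_1,\dots,p_n$, we want the value and the maximizers of
\begin{equation}\label{eq:f}
f(x)=\max_{i=1,\dots,n}\{\Phi(x,y^i)-p_i\}.
\end{equation}

\citet{nehzati} proposes \eqref{eq:f} as a trainable layer and proves that it is a universal approximator for generalized convex functions (GCFs). In optimal transport, \eqref{eq:f} is the $c$-transform of a discrete potential. In mechanism design, it is the utility that a buyer of type $x$ obtains from a menu.

Evaluating \eqref{eq:f} at $m$ inputs by inspection takes $mn$ kernel evaluations, and the standard fast transforms need a product structure. The difficulty of conjugation is the reason why the transport experiments of \citet{nehzati} are confined to product measures and additively separable costs. Geometry does not offer an obvious remedy. Even for the inner product, the regions on which the different indices win can have order $n^{\lceil d/2\rceil}$ vertices. For other kernels they can be curved and disconnected. Support points produced by training also cannot be assumed to be random or evenly spread.

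Our goal is to show that randomness of the \emph{input} $x$ is enough to remove these obstacles. We assume that $d$ is fixed and that $\nabla_y\Phi$ is bounded and Lipschitz in $y$. For the time bounds we assume that the input is diffuse, meaning that $\nabla_y\Phi(x,y)$, suitably normalized, has density at most $\Lambda$. This holds with a constant $\Lambda$ when $x$ has a bounded density and $\Phi$ is $C^2$ with invertible mixed Hessian on a compact domain. Nothing is assumed about the support points or the intercepts. The kernel need not be separable or algebraic, and need not satisfy any curvature condition.

\paragraph{Contributions.} Under these assumptions we obtain:
\begin{itemize}
\setlength{\itemsep}{1pt}
\item A search graph of size $O(n)$, built in time $O(n\log^2n)$ with high probability, that evaluates \eqref{eq:f} exactly in expected time $O(\Lambda\log(2+n/\Lambda))$. One graph serves all kernels with the same smoothness bounds and all input distributions.
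\item A matching lower bound, for all $\Lambda$ between a constant and $n$, against algorithms that learn about the input through values and gradients of the kernel.
\item A transform that runs in time $O(\Lambda m\log n+n\log^2n)$ on a random sample of $m$ inputs. With high probability the bound holds for all parameters at once, so the sample can be reused throughout training.
\item Consequences for optimal transport, menu choice and nearest neighbor search. To our knowledge the first result is new for $d\ge3$ even when $\Phi$ is the inner product.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:method} describes the search graph and states the main theorems. Section~\ref{sec:applications} gives the applications and Section~\ref{sec:conclusion} lists the limitations. Proofs are in the appendix.

\section{Related Work}\label{sec:related}
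Fast conjugation is well understood in one dimension. If $\partial_x\partial_y\Phi>0$, the maximizer in \eqref{eq:f} is monotone in $x$, and for sorted points the matrix searching algorithm of \citet{smawk} takes linear time. The fast Legendre transforms of \citet{corrias} and \citet{lucet} reach higher dimensions one coordinate at a time, which requires a Cartesian grid and a separable cost. This is the subroutine behind the back-and-forth method of \citet{jacobsleger}. The recent grid solver of \citet{jacobsphillips} relies on separability as well.

Closer to our setting is exact nearest neighbor search, a special case of \eqref{eq:f} with the inner product. Linear space and logarithmic query time are possible in the plane \citep{kirkpatrick}. For $d\ge3$ the known worst-case structures use space about $n^{\lceil d/2\rceil}$ for logarithmic time \citep{clarkson88}, or time about $n^{1-1/\lceil d/2\rceil}$ with near-linear space \citep{matousek,chan}. In restricted models, polynomial trade-offs are unavoidable once $d$ is large enough \citep{erickson}. Semialgebraic range searching \citep{ams} handles algebraic kernels, again with polynomial query time. The classical average-case analyses assume that the \emph{data} are random \citep{friedman,bentley}. So does \citet{clarkson99}, who, like us, builds a structure from sample queries. We leave the data arbitrary and randomize only the query, in the spirit of smoothed analysis \citep{spielman}.

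The closest techniques come from \emph{approximate} searching. \citet{afm} answer approximate polytope membership queries with a layered graph of Macbeath ellipsoids. \citet{aafm} extend this approach to non-Euclidean distances by adding a quadratic that restores convexity. We borrow both ideas. Our Proposition~\ref{prop:overlap} is a form of the classical fact that overlapping shrunken Macbeath regions have comparable shapes \citep{elr,bcp}. In the approximate structures, the levels are indexed by the error, and the size grows as the error decreases. Our levels are indexed by volume, each support point has its own path through them, and the answer is exact. We also add the quadratic in the variable $y$ rather than $x$, which makes the graph independent of the kernel.

\section{Background}\label{sec:background}
\subsection{Generalized Convexity}
Let $X$ be a measurable space and let $Y\subset\R^d$ be convex with diameter at most $D$, where $D>0$. A kernel is a function $\Phi:X\times Y\to\R$ that is measurable in $x$. For $\tilde Y\subseteq Y$ and $\tilde X\subseteq X$, the transforms of functions $g$ and $f$ are
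\[
g^{\tilde Y}(x)=\sup_{y\in\tilde Y}\{\Phi(x,y)-g(y)\},\qquad
f^{\tilde X}(y)=\sup_{x\in\tilde X}\{\Phi(x,y)-f(x)\}.
\]
A function is \emph{finitely $Y$-convex} if it equals $g^{\tilde Y}$ for a finite $\tilde Y$, that is, if it has the form \eqref{eq:f}. We call a pair $(y^i,p_i)\in Y\times\R$ an \emph{item} and a finite set of items a \emph{menu}. An item is \emph{optimal at $x$} if it attains the maximum in \eqref{eq:f}. Among items with the same support point only the cheapest matters, so after sorting we may assume that the $y^i$ are distinct.

\subsection{Model of Computation}
Real arithmetic, comparisons and drawing a uniform random number take unit time. So does an \emph{oracle call}, which returns $\Phi(x,y)$ and $\nabla_y\Phi(x,y)$ for the current input $x$ and a chosen $y$. Throughout, $n\ge2$ bounds the size of the menu and $\delta\in(0,1/2]$ is a failure probability. Implied constants depend only on $d$ unless we say otherwise.

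A \emph{box} is a set $P=c+A[-1,1]^d$ with $A$ an invertible matrix. We write $\lambda P=c+\lambda A[-1,1]^d$ for its dilation about its own center. Appendix~\ref{app:tools} collects the facts about boxes and random samples that we use.

\section{Method: Searching Generalized Convex Functions}\label{sec:method}
We make one assumption for correctness and another for speed.

\begin{definition}[Smooth kernels]
Let $G>0$ and $K\ge0$. A kernel is \emph{$(G,K)$-smooth} if, for every $x$, the function $\Phi(x,\cdot)$ is differentiable on $Y$ and its gradient is $K$-Lipschitz and has norm at most $G$.
\end{definition}

\begin{definition}[Diffuse inputs]
A probability measure $\mu$ on $X$ is \emph{$\Lambda$-diffuse at $y$} if, for $x\sim\mu$, the vector $\nabla_y\Phi(x,y)/(G+KD)$ has a Lebesgue density bounded by $\Lambda$.
\end{definition}

This vector lies in the unit ball, so $\Lambda$ is bounded below by a positive constant. Both assumptions follow from the usual nondegeneracy condition of optimal transport.

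\begin{proposition}[Nondegenerate kernels]\label{prop:nondeg}
Let $X\subset\R^{d'}$ and $Y$ be compact. Let $\Phi$ be $C^2$ on a neighborhood of $X\times Y$, with $\nabla^2_{xy}\Phi$ of rank $d$ on $X\times Y$. There are $G,K,C$ such that $\Phi$ is $(G,K)$-smooth and every $\mu$ on $X$ with density at most $\rho$ is $C\rho$-diffuse at every $y\in Y$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:method}.

To describe the construction we normalize. Replace $y$ by $(y-y^1)/D$, and divide $\Phi$ and the intercepts by $D(G+KD)$. Then $Y$ contains $0$ and has diameter at most $1$. The gradient $\nabla_y\Phi$ has norm at most $1$ and is $1$-Lipschitz, and diffuseness says that its density is at most $\Lambda$. Define
\begin{gather*}
z_x(y)=\nabla_y\Phi(x,y)+2y,\qquad \ell_i(w)=\langle w,y^i\rangle-p_i-\|y^i\|^2,\\
h=\max_i\ell_i,\qquad \sigma_i=h-\ell_i .
\end{gather*}
The map $z_x$ is $3$-Lipschitz and has norm at most $3$. The \emph{slack} $\sigma_i$ is a nonnegative convex function on $\R^d$ that does not involve the kernel. The two are linked by the semiconvexity of $\Phi(x,\cdot)$.

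\begin{proposition}[Slack of an optimal item]\label{prop:slack}
If item $i$ is optimal at $x$, then
\[
\sigma_i(w)\le\tfrac12\|w-z_x(y^i)\|^2\qquad\text{for all }w\in\R^d.
\]
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:method}.

In particular, item $i$ can be optimal only if $z_x(y^i)$ lies in the convex cell $\{\sigma_i=0\}$. These cells have disjoint interiors, so for a diffuse input only $O(\Lambda)$ items pass this test on average. The task is to find those items without testing all of them. This is not ordinary point location, because the point $z_x(y^i)$ depends on $i$.

We therefore enlarge each cell to a sublevel set of $\sigma_i$ with volume about $2^{-k}$, and let similar enlargements share one test. Volumes are measured with random points. Let $\Omega=[-4,4]^d$, write $|E|=\vol(E)/\vol(\Omega)$, and fix the constants
\[
\alpha=2^{d+1}d(d+1),\quad \eta=\tfrac12\alpha^{-d},\quad \beta=2d\eta^{-2},\quad \gamma=\beta(\beta+3)^d,\quad \kappa=4\beta\gamma^2 .
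\]
Let $L=\lceil\log_2n\rceil$. For an integer $b$, draw $b2^L$ independent uniform points of $\Omega$, called \emph{probes}. Let $U_k$ consist of the first $b2^k$ probes, and put $m_k(E)=\#(U_k\cap E)/b$.

\begin{definition}[Good probes]
The probes are \emph{good} if, for all $0\le k\le L$ and all boxes $P$,
\begin{align}
m_k(P)&\le\tfrac32\max\{2^k|P|,\eta\},\label{eq:upper}\\
m_k(P)&\ge\tfrac12\,2^k|P|\qquad\text{if $P\subseteq\Omega$ and $2^k|P|\ge\eta$}.\label{eq:lower}
\end{align}
\end{definition}

By Lemma~\ref{lem:sampling}, applied at each level with $\theta=\eta2^{-k}$, we can take $b=\Theta(\log(n/\delta))$ so that the probes are good with probability at least $1-\delta$. This event does not involve the menu. The next four propositions assume that it holds, and they are then valid for every menu of at most $n$ items.

For an item $i$ and a level $k$, let $N_{ik}$ be the $b$ probes of $U_k$ with the smallest values of $\sigma_i$, with ties broken arbitrarily. Define a height and a \emph{section} by
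\[
t_{ik}=\max_{w\in N_{ik}}\sigma_i(w),\qquad T_{ik}=\{w\in\Omega:\sigma_i(w)\le t_{ik}\}.
\]
Since the $U_k$ are nested, both are nonincreasing in $k$. Item $i$ is \emph{live} at level $k$ if $t_{ik}>0$. Let $P_{ik}$ be the box that Lemma~\ref{lem:boxes}(a) computes from $N_{ik}$, so that $2P_{ik}\subseteq\conv N_{ik}\subseteq\alpha P_{ik}$.

\begin{proposition}[Sections are nearly boxes]\label{prop:sections}
The box $P_{ik}$ is well defined and satisfies
\[
2P_{ik}\subseteq T_{ik},\qquad |P_{ik}|\ge\eta2^{-k},\qquad m_k(P_{ik})\ge\eta/2 .
\]
If $i$ is live at level $k$, then also $|T_{ik}|\le\eta^{-1}2^{-k}$ and $T_{ik}\subseteq\beta P_{ik}$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:method}.

Two thin convex sets of equal volume can cross while having very different shapes. Two sections of the same convex function cannot do so near their centers.

\begin{proposition}[Overlapping sections are comparable]\label{prop:overlap}
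If $i$ and $j$ are live at level $k$ and $P_{ik}\cap P_{jk}\ne\emptyset$, there is a box $R$ such that
\[
R\subseteq T_{ik}\cap T_{jk}\qquad\text{and}\qquad T_{ik}\cup T_{jk}\subseteq\gamma R .
\]
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:method}.

\paragraph{The search graph.}
At each level $k=0,\dots,L$, scan the live items in nondecreasing order of $t_{ik}$. If no probe in $U_k\cap P_{ik}$ has been claimed at this level, item $i$ claims all of them and becomes its own \emph{leader}. Otherwise its leader is any item that has claimed one of them. Each leader $j$ gives a node $v$ of level $k$, which stores the point $y_v=y^j$ and the \emph{gate} $E_v=\kappa P_{jk}$. Write $v(i,k)$ for the node of the leader of $i$.

Add a root at level $-1$ with gate $\Omega$. By convention every item is live at level $-1$, with $T_{i,-1}=\Omega$ and $v(i,-1)$ the root. Let $k_i\le L$ be the last level at which $i$ is live. The graph is the union of the paths
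\[
\text{root}\to v(i,0)\to\dots\to v(i,k_i)\to\text{leaf }i,
\]
with repeated arcs merged. A node may have several parents.

\paragraph{The query.}
Given $x$, declare the root open and proceed level by level. A node $v$ with an open parent is tested once, and is opened if $z_x(y_v)\in E_v$. For each leaf $i$ with an open parent, compute $\Phi(x,y^i)-p_i$. Return the largest value and the leaves that attain it.

The test uses the gradient at the leader's support point, whereas Proposition~\ref{prop:slack} concerns the gradient at the optimal item. The scanning order ensures that the difference fits inside the gate, however thin the gate is.

\begin{proposition}[Optimal items pass every gate]\label{prop:gates}
Let $i$ be live at level $k\ge0$ and let $v=v(i,k)$. Then $T_{ik}\subseteq E_v$. If $i$ is optimal at $x$, then $z_x(y_v)\in E_v$.
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:method}.

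\begin{proposition}[Size and construction]\label{prop:size}
\leavevmode
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] Level $k$ has $O(2^k)$ nodes, and their gates satisfy $|E_v|=O(2^{-k})$.
\item[(b)] Every node has $O(1)$ children that are not leaves.
\item[(c)] $\sum_i2^{-k_i}=O(1)$.
\item[(d)] The graph can be built in time $O(bn\log n)$.
\end{enumerate}
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:method}.

Propositions~\ref{prop:gates} and~\ref{prop:size} yield our main result.

\begin{theorem}[Exact evaluation]\label{thm:main}
Fix $d$. Given $D,G,K,\delta$ and any menu of at most $n$ items in $Y$, the randomized construction above takes time $O(n\log n\log(n/\delta))$. With probability at least $1-\delta$ it produces a graph of size $O(n)$ with the following properties, for all $(G,K)$-smooth kernels at once.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] For every $x$, the query returns $f(x)$ and all items that are optimal at $x$.
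\item[(ii)] For every $\mu$ that is $\Lambda$-diffuse at each support point, the expected query time over $x\sim\mu$ is
\[
O\bigl(\Lambda\log(2+n/\Lambda)\bigr),
\]
and the expected number of leaves evaluated is $O(\Lambda)$.
\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:method}.

Could more space or more preprocessing give faster queries? At this level of generality they cannot.

\begin{theorem}[Matching oracle lower bound]\label{thm:lower}
For every $d$ there are $c,C>0$ such that the following holds whenever $C\le\Lambda\le n$. On $Y=[0,1]^d$, with $D=\sqrt d$, there are a menu of at most $n$ items, a space $X$, a $(1,1)$-smooth kernel and a measure $\mu$ that is $\Lambda$-diffuse at each support point, with this property: any algorithm that learns about $x\sim\mu$ only through oracle calls, and always returns an optimal item, makes at least $c\Lambda\log(2+n/\Lambda)$ calls in expectation. The algorithm may be randomized and may know the menu, the kernel and $\mu$.
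\end{theorem}
\emph{Proof.} See Appendix~\ref{app:method}.

Taking $\Lambda=n$ shows that smoothness alone does not allow sublinear evaluation. The kernel in Theorem~\ref{thm:lower} depends on $n$ and $\Lambda$, and we claim no lower bound for a particular kernel such as the inner product.

Theorem~\ref{thm:main} treats inputs drawn after the menu is fixed. In training, however, the menu is fitted to the same inputs on which it is evaluated. The next result covers this dependence.

\begin{theorem}[Fast transform on a fixed sample]\label{thm:batch}
Fix $d$, a $(G,K)$-smooth kernel, and a measure $\mu$ that is $\Lambda$-diffuse at every $y\in Y$. Draw $x_1,\dots,x_m$ independently from $\mu$. With probability at least $1-\delta$ over the sample and the probes, the following holds for all menus of at most $n$ items simultaneously: the values $f(x_1),\dots,f(x_m)$ and the optimal items are computed exactly in total time
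\[
O\bigl(\Lambda m\log n+n\log n\log(n/\delta)\bigr),
\]
including the construction of the graph.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:method}.

\begin{remark}[Log-sum-exp layers]
Since the intercepts are arbitrary, we can apply the Gumbel-max identity, as \citet{mussmann} do for inner products. Subtract $\zeta_i/\tau$ from $p_i$, where the $\zeta_i$ are independent standard Gumbel variables shifted to have mean zero. For each $x$, the perturbed maximum has mean $\tau^{-1}\log\sum_i\exp(\tau(\Phi(x,y^i)-p_i))$ and variance $\pi^2/(6\tau^2)$, and its maximizer has the softmax distribution. Under the hypotheses of Theorem~\ref{thm:main}, the smoothed layer therefore has an unbiased estimator with the same time bounds at every temperature.
\end{remark}

\subsection{Gating Analogy}
\citet{nehzati} reads \eqref{eq:f} as a shallow network with $n$ units and $\max$ aggregation. The search graph is a deep network with conditional computation, similar to a hierarchical softmax \citep{morin}. It has $O(\log n)$ layers and $O(n)$ gates, and for a diffuse input an average of $O(\Lambda)$ gates per layer are open. Its gates are computed from the parameters rather than learned, and it represents exactly the same function as the shallow network.

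\section{Applications of Fast Evaluation}\label{sec:applications}
\subsection{Optimal Transport}
Let $\tilde X=\{x_1,\dots,x_m\}$ and $\tilde Y=\{y_1,\dots,y_m\}$ be samples from the two marginals, and let $\Phi$ be the negative of the cost. The Kantorovich dual for the two empirical measures minimizes
\[
J(f)=\frac1m\sum_{a=1}^mf(x_a)+\frac1m\sum_{a=1}^mf^{\tilde X}(y_a).
\]
The first sum requires evaluating the layer, and the second requires conjugating it over the sample.

\begin{corollary}[Fast $c$-transform]\label{cor:ot}
Let $X,Y\subset\R^d$ be compact and convex, and let $\Phi$ be $C^2$ near $X\times Y$ with $\det\nabla^2_{xy}\Phi\ne0$. Let $\tilde X$ and $\tilde Y$ be i.i.d.\ samples of size $m\ge2$ from bounded densities on $X$ and $Y$. With probability at least $1-1/m$, each of the following is computed exactly in time $O(m\log^2m)$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
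\item[(i)] $g^{\tilde Y}$ on $\tilde X$ for every $g:\tilde Y\to\R$, and $f^{\tilde X}$ on $\tilde Y$ for every $f:\tilde X\to\R$;
\item[(ii)] $J(f)$, with all maximizers involved, for every finitely $Y$-convex $f$ with at most $m$ support points.
\end{enumerate}
The constant depends on $\Phi$, the domains and the density bounds.
\end{corollary}
\emph{Proof.} See Appendix~\ref{app:applications}.

When the maximizers are unique they determine the gradient of $J$ in the parameters, so a full gradient step has the same cost. Power costs other than the quadratic are degenerate or singular on the diagonal. They can be handled with one more logarithm.

\begin{corollary}[Power costs]\label{cor:power}
Let $X=Y=[0,1]^d$ and $\Phi(x,y)=\pm\|x-y\|^q$, where $q>0$ and $q\ne1$. Any menu of $n$ items can be preprocessed in time $O(n\log^2n\log(n/\delta))$ so that, with probability at least $1-\delta$, a structure of size $O(n\log n)$ evaluates $f$ exactly at every $x$. If $x$ has density at most $\rho$, the expected query time is $O(\rho\log^2n)$. The constants depend on $d$ and $q$.
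\end{corollary}
\emph{Proof.} See Appendix~\ref{app:applications}.

\subsection{Mechanism Design}
Consider a menu over a fixed number $d$ of goods that includes the outside option, and a buyer with a $(G,K)$-smooth valuation. The seller can build the search graph without knowing the valuation or the distribution of types, and the type space may have any dimension. The query is then a dialogue. Each gate asks whether the buyer's marginal values at one bundle lie in a given box, and each leaf asks for the value of one bundle. For $\Lambda$-diffuse types, Theorem~\ref{thm:main} gives $O(\Lambda\log n)$ questions of the first kind and $O(\Lambda)$ of the second, in expectation.

Exactness preserves incentive compatibility. Assign the outside option if no leaf is reached. Any answers then lead to some item of the menu, and truthful answers lead to the buyer's best item.

\subsection{Nearest Neighbor Search}
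The inner product has $K=0$, so the diameter of the support points plays no role.

\begin{corollary}[Arbitrary data, random queries]\label{cor:nn}
Fix $d$. Any $n$ points of $\R^d$ can be preprocessed in time $O(n\log^2n)$ so that, with probability at least $1-1/n$, a structure of size $O(n)$ returns the exact Euclidean nearest neighbors of every query in the unit ball. For every query distribution on the ball with density at most $\rho$, the expected query time is $O(\rho\log n)$.
\end{corollary}
\emph{Proof.} See Appendix~\ref{app:applications}.

\section{Conclusion}\label{sec:conclusion}
In fixed dimension, for smooth kernels and diffuse inputs, a finitely convex function can be evaluated exactly in logarithmic expected time with linear space, whatever its parameters. Conjugation on a random sample then takes near-linear time without any product structure.

The results are asymptotic. Our constants grow faster than exponentially in $d$, and we report no experiments. The assumptions exclude the Euclidean distance cost, hinge-type valuations, and smoothly parameterized types of dimension less than $d$. Natural next steps are to treat these cases, to reduce the constants, and to update the graph when one item changes instead of rebuilding it.

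\appendix
\section{Appendix}
\subsection{Useful Properties of Boxes and Samples}\label{app:tools}
The following facts are standard. The greedy procedure in (a) is a variant of that of \citet{barequet}.

\begin{lemma}[Boxes]\label{lem:boxes}
Let $P$ and $R$ denote boxes.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] If a compact set $N\subset\R^d$ lies in no hyperplane, there is a $P$ with $2P\subseteq\conv N\subseteq\alpha P$. For finite $N$ it can be computed in time $O(\#N)$.
\item[(b)] If $T$ is convex, $P\subseteq T$ and $|T|\le\lambda|P|$, then $T\subseteq2d\lambda P$.
\item[(c)] If $R\subseteq P$ and $\lambda\ge1$, then $\lambda R\subseteq\lambda P$.
\item[(d)] If $P$ contains a ball of radius $r$, then every point within distance $\lambda'r$ of $\lambda P$ lies in $(\lambda+\lambda')P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Pick $a_0\in N$. For $j=1,\dots,d$, pick $a_j\in N$ farthest from the affine hull of $a_0,\dots,a_{j-1}$, and let $s_j>0$ be its distance. Let $e_1,\dots,e_d$ be the Gram--Schmidt basis of the vectors $a_j-a_0$. Then $|\langle w-a_0,e_j\rangle|\le s_j$ for all $w\in N$. Write $w-a_0=\sum_j\xi_j(a_j-a_0)$. Taking the inner product with $e_j$ gives $|\xi_j|\le1+\sum_{l>j}|\xi_l|$, so $|\xi_j|\le2^{d-j}$.

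Let $c$ be the centroid of $a_0,\dots,a_d$, let $A$ have columns $a_j-a_0$, and put $P=c+\frac1{2d(d+1)}A[-1,1]^d$. Points of $2P$ have nonnegative barycentric coordinates, so $2P\subseteq\conv N$. Every $w\in N$ has $\|A^{-1}(w-c)\|_\infty\le2^d$, so $\conv N\subseteq\alpha P$.

(b) By affine invariance take $P=[-1,1]^d$. For $w\in T$, the pyramid with apex $w$ and base $P\cap\{u_j=0\}$ lies in $T$. Hence $2^{d-1}|w_j|/d\le\lambda2^d$.

(c) Write $P=c+S$ with $S=-S$, and let $w$ be the center of $R$. If $w+z\in R$, then $w\pm z\in P$, so $z\in S$. Thus $w+\lambda z=(w+z)+(\lambda-1)z\in c+\lambda S$.

(d) By symmetry and convexity, $S$ contains the ball of radius $r$ about $0$. Now use $\lambda S+\lambda'S=(\lambda+\lambda')S$.
\end{proof}

A box is an intersection of $2d$ halfspaces, so the VC dimension of boxes is bounded in terms of $d$. The relative approximation theorem of \citet{lls}, in the form given by \citet{hs}, therefore reads as follows.

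\begin{lemma}[Relative approximation]\label{lem:sampling}
There is $C=C(d)$ with the following property. Let $\nu$ be a probability measure on $\R^d$ and let $\theta,\delta'\in(0,1/2]$. Let $\hat\nu$ be the empirical measure of at least $C\theta^{-1}\log(1/(\theta\delta'))$ independent samples from $\nu$. With probability at least $1-\delta'$,
\[
|\hat\nu(P)-\nu(P)|\le\tfrac12\max\{\nu(P),\theta\}\qquad\text{for all boxes }P.
\]
\end{lemma}

\subsection{Proofs}
\subsubsection{Method (Section~\ref{sec:method})}\label{app:method}

\paragraph{Proof of Proposition~\ref{prop:nondeg} (Nondegenerate kernels).}
Smoothness follows from compactness and the convexity of $Y$. At a point of $X\times Y$, split $x=(x',x'')$ with $x'\in\R^d$ so that $A=\partial_{x'}\nabla_y\Phi$ is invertible there. On a small open cube around the point, $\|A^{-1}\partial_{x'}\nabla_y\Phi-I\|\le1/2$. On that cube, for fixed $x''$ and $y$, the map $x'\mapsto\nabla_y\Phi$ is injective, and its Jacobian is at least $2^{-d}|\det A|$ in absolute value. By Fubini's theorem, for each $y$ the $x$ in the cube with $\nabla_y\Phi(x,y)\in E$ have volume at most a constant times $\vol(E)$. Finitely many such cubes cover $X\times Y$. \hfill$\square$

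\paragraph{Proof of Proposition~\ref{prop:slack} (Slack of an optimal item).}
Fix $j$, and put $e=y^j-y^i$ and $u=z_x(y^i)$. Since $i$ is optimal and the gradient is $1$-Lipschitz on the convex set $Y$,
\[
p_j-p_i\ge\Phi(x,y^j)-\Phi(x,y^i)\ge\langle\nabla_y\Phi(x,y^i),e\rangle-\tfrac12\|e\|^2 .
\]
Using $\|y^j\|^2-\|y^i\|^2=2\langle y^i,e\rangle+\|e\|^2$, we obtain
\[
\ell_j(w)-\ell_i(w)\le\langle w-u,e\rangle-\tfrac12\|e\|^2\le\tfrac12\|w-u\|^2 .
\]
Take the maximum over $j$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:sections} (Sections are nearly boxes).}
We drop the indices $ik$. If $N$ lay in a hyperplane, it would lie in boxes of arbitrarily small volume, and \eqref{eq:upper} would give $1\le3\eta/2$, which is false. So $P$ exists. Since $T$ is convex and contains $N$, it contains $2P$. From $N\subseteq\alpha P$ and \eqref{eq:upper} we get $1\le\frac32\,2^k\alpha^d|P|$, hence $2^k|P|\ge\eta$. Then \eqref{eq:lower} gives $m_k(P)\ge\eta/2$.

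Now let $t>0$. We claim that $\sigma_i<t$ in the interior of $T$. Otherwise the convex function $\sigma_i$ attains its maximum over $T$ at an interior point, and so equals $t$ throughout $T$. On some open subset of $T$ we have $h=\ell_j$ for a single $j$, so $\ell_j-\ell_i=t$ there. The slopes are distinct, so $j=i$ and $t=0$, a contradiction.

The interior of $T$ therefore contains fewer than $b$ probes of $U_k$. By Lemma~\ref{lem:boxes}(a) there is a box $Q$ with $2Q\subseteq T\subseteq\alpha Q$. It lies in the interior of $T$, so $m_k(Q)<1$, and \eqref{eq:lower} forces $2^k|Q|<2$. Hence $2^k|T|\le2\alpha^d=\eta^{-1}$. Thus $|T|\le\eta^{-2}|P|$, and Lemma~\ref{lem:boxes}(b) gives $T\subseteq\beta P$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:overlap} (Overlapping sections are comparable).}
We drop the index $k$. Take $w\in P_i\cap P_j$, and let $S_i$ be the translate of $P_i$ centered at $0$. Proposition~\ref{prop:sections} gives
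\[
w+S_i\subseteq T_i\subseteq w+(\beta+1)S_i,
\]
and likewise for $j$. The function $\psi_i=t_i-\sigma_i$ is concave, and $T_i=\{u\in\Omega:\psi_i(u)\ge0\}$. Put $a_i=\psi_i(w)$ and $a_j=\psi_j(w)$. By symmetry we may assume $0\le a_j\le a_i$.

For $u\in T_i$, the point $u'=w-(u-w)/(\beta+1)$ lies in $T_i$, and $w=\frac1{\beta+2}u+\frac{\beta+1}{\beta+2}u'$. Concavity gives
\begin{equation}\label{eq:depth}
\psi_i(u)\le(\beta+2)a_i .
\end{equation}
This also holds on $\Omega\setminus T_i$, where $\psi_i<0$.

Let $z\in S_j$, so that $w\pm z\in T_j\subseteq\Omega$. The function $\psi_i-\psi_j$ is affine, so the two functions have the same second differences:
\[
\psi_i(w+z)+\psi_i(w-z)=\psi_j(w+z)+\psi_j(w-z)+2(a_i-a_j)\ge0 .
\]
With \eqref{eq:depth} this gives $\psi_i(w+z)\ge-(\beta+2)a_i$. By concavity, $\psi_i(w+z/(\beta+3))\ge0$. So the box $R=w+S_j/(\beta+3)$ lies in $T_i\cap T_j$.

We have $|R|\ge(\beta+3)^{-d}\eta2^{-k}$, while both sections have normalized volume at most $\eta^{-1}2^{-k}$. By Lemma~\ref{lem:boxes}(b), both lie in $\gamma R$. \hfill$\square$

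\paragraph{Proof of Proposition~\ref{prop:gates} (Optimal items pass every gate).}
We drop the index $k$. Let $j$ be the leader of $i$, possibly $i$ itself. Then $P_i\cap P_j\ne\emptyset$, and $t_j\le t_i$ by the scanning order. Take $R$ from Proposition~\ref{prop:overlap}. Since $R\subseteq T_j\subseteq\beta P_j$, Lemma~\ref{lem:boxes}(c) gives
\begin{equation}\label{eq:chain}
T_i\subseteq\gamma R\subseteq4\gamma^2R\subseteq\kappa P_j=E_v .
\end{equation}

Suppose that $i$ is optimal at $x$. Put $u=z_x(y^i)$ and $r=\min\{1,\sqrt{t_i}\}$. The ball of radius $r$ about $u$ lies in $\Omega$ because $\|u\|\le3$, and it lies in $T_i$ by Proposition~\ref{prop:slack}. Hence $u\in\gamma R$, and $R$ contains a ball of radius $r/\gamma$.

On $R$, the affine function $\ell_i-\ell_j=\sigma_j-\sigma_i$ takes values in $[-t_i,t_j]\subseteq[-t_i,t_i]$. Its slope therefore satisfies $\|y^i-y^j\|\le\gamma t_i/r$. If $t_i\le1$, the right side equals $\gamma r$. If $t_i>1$, we use $\|y^i-y^j\|\le1=r$ instead. In both cases, since $z_x$ is $3$-Lipschitz,
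\[
\|z_x(y^j)-u\|\le3\gamma r=3\gamma^2\cdot(r/\gamma).
\]
By Lemma~\ref{lem:boxes}(d), $z_x(y^j)\in(\gamma+3\gamma^2)R\subseteq4\gamma^2R$. Now apply \eqref{eq:chain}. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:size} (Size and construction).}
(a) The leaders at level $k\ge0$ claim disjoint sets of at least $\eta b/2$ probes, out of $b2^k$. So there are at most $2^{k+1}/\eta$ of them. Each gate has $|E_v|\le\kappa^d\eta^{-1}2^{-k}$.

(b) Let $v$ be a node of level $k-1$, and let $j$ be a leader whose level-$k$ node is a child of $v$. The arc comes from the path of some item $i$. The box $R$ of Proposition~\ref{prop:overlap} for $i$ and $j$ satisfies $R\subseteq T_{ik}\subseteq T_{i,k-1}\subseteq E_v$. By Lemma~\ref{lem:boxes}(c), $P_{jk}\subseteq\gamma R\subseteq\gamma E_v$. So each such leader claims at least $\eta b/2$ probes inside $\gamma E_v$. By (a) and \eqref{eq:upper}, that box holds $O(b)$ probes of $U_k$.

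(c) The items with $k_i=L$ contribute at most $n2^{-L}\le1$. If $k_i<L$, then $T_{i,k_i+1}$ is the cell $\{w\in\Omega:\sigma_i(w)=0\}$, and its normalized volume is at least $\eta2^{-k_i-1}$ by Proposition~\ref{prop:sections}. The cells have disjoint interiors, so these items contribute at most $2/\eta$.

(d) Suppose that the levels before $k$ have been built. We build level $k$ in four steps.

\emph{Step 1: route the probes.} Give the root the list $U_k$. Proceeding level by level, give each existing node $v$ those probes from its parents' lists that lie in $E_v$, without repetitions. By (a) and \eqref{eq:upper}, a list at level $l$ has length $O(b2^{k-l})$. By (a) and (b), this step takes time $O(b2^k)$ per level, and $O(b(k+1)2^k)$ in all. The sections of an item are nested, and each lies in the corresponding gate. Hence, if $i$ is live at level $l<k$, the list of $v(i,l)$ contains $U_k\cap T_{il}$.

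\emph{Step 2: evaluate $h$ on $U_k$.} Each item $i$ evaluates $\ell_i$ on the list of $v(i,\min\{k_i,k-1\})$, and each probe keeps the largest value it receives. This value is $h(w)$, because $\sigma_i(w)=0$ implies that $w$ lies in every section of $i$. The items that are live at level $k-1$ take time $O(bn)$. The others take time $O(b2^k\sum_i2^{-k_i})=O(b2^k)$, by (c).

\emph{Step 3: compute the boxes.} Let $i$ be live at level $k-1$. Its list has $O(b)$ probes and contains $U_k\cap T_{i,k-1}\supseteq U_k\cap T_{ik}$. The values of $\sigma_i$ on the list are now known. Linear-time selection gives $N_{ik}$ and $t_{ik}$, Lemma~\ref{lem:boxes}(a) gives $P_{ik}$, and one more scan gives $U_k\cap P_{ik}$. This takes time $O(b)$ per item.

\emph{Step 4: choose the leaders.} Sort the live items by height, scan them, and remove repeated arcs by sorting. This takes time $O(n\log n+bn)$.

Since $2^L\le2n$ and $b=\Omega(\log n)$, the total over $k\le L$ is $O(bn\log n)$. \hfill$\square$

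\paragraph{Proof of Theorem~\ref{thm:main} (Exact evaluation).}
Run the construction, and stop with failure if some box is undefined or the time bound of Proposition~\ref{prop:size}(d) is exceeded. Neither happens when the probes are good, which has probability at least $1-\delta$. Assume that they are good. The graph has size $O(n)$ by Proposition~\ref{prop:size}(a) and (b). The probes are not needed for queries and are discarded.

By Proposition~\ref{prop:gates}, every node on the path of an optimal item is opened, so its leaf is evaluated. This proves (i).

By Proposition~\ref{prop:size}(b), the query time is at most a constant times the number of open nodes and evaluated leaves. For a node $v$ of level $k\ge0$, the point $y_v$ is a support point. So $z_x(y_v)$ has density at most $\Lambda$, and
\[
\mu\{x:v\text{ is open}\}\le\Lambda\vol(E_v)=O(\Lambda2^{-k}).
\]
The final bound also holds for the root, because $\Lambda$ is bounded below. The expected number of evaluated leaves is therefore $O(\Lambda\sum_i2^{-k_i})=O(\Lambda)$. Level $k$ has $O(2^k)$ nodes, so the expected number of open nodes on it is $O(\min\{2^k,\Lambda\})$. The levels with $2^k\le\Lambda$ contribute $O(\Lambda)$ together, and there are $O(\log(2+n/\Lambda))$ other levels. This proves (ii). \hfill$\square$

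\paragraph{Proof of Theorem~\ref{thm:lower} (Matching oracle lower bound).}
We hide the optimum in a sequence of nested regions, as in classical oracle lower bounds \citep{ny}. Here $B(\xi,r)$ denotes an open ball, and we do not normalize.

\emph{The instance.} Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Let $\epsilon\le1/4$ be a small constant depending on $d$, and let $s,H\ge1$ be integers. Divide $Y$ into $M=s^d$ equal cubes, and put $r_k=(\epsilon/2)^k/(2s)$.

In each cube run an independent random walk $\xi_0,\dots,\xi_H$. It starts at the center of the cube, and its increments $\xi_{k+1}-\xi_k$ are independent and uniform in $B(0,\epsilon r_k)$. Then $B(\xi_{k+1},r_{k+1})\subset B(\xi_k,r_k/2)$. Independently, choose one \emph{special} cube uniformly at random. The input $x$ records all these choices, and $\mu$ is their law. Within a cube, put $\chi_k(y)=\chi((y-\xi_k)/r_k)$ and $Q_k(y)=\frac12\|y-\xi_k\|^2$, and define
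\[
\Phi(x,y)=\sum_{k=0}^{H-1}\chi_k(y)\bigl(Q_k(y)-Q_{k+1}(y)\bigr)+\mathbf 1_{\text{special}}\;\epsilon r_H^2\,\chi_H(y).
\]
The support points in this cube are the points of the lattice $\sqrt{\epsilon/d}\;r_H\,\mathbb Z^d$ that lie in $B(\xi_0,r_0/2)$, and the intercept at $y$ is $Q_0(y)$. This menu does not depend on $x$. It has at most $MC_1^H$ items for a constant $C_1\ge3$.

\emph{Smoothness.} The function $Q_k-Q_{k+1}$ is affine, with slope at most $\epsilon r_k$ and size $O(\epsilon r_k^2)$ on $B(\xi_k,r_k)$. So the term containing $\chi_k$ has gradient $O(\epsilon r_k)$ and Hessian $O(\epsilon)$, and its Hessian vanishes outside the shell $r_k/2<\|y-\xi_k\|<r_k$. The same is true for $k=H$. The shells are disjoint. For small $\epsilon$, any sum of these terms therefore has gradient of norm at most $1$ and Hessian of norm at most $1/2$.

\emph{Diffuseness.} Let $y$ be a support point, so that $\chi_0=1$ near $y$. Condition on the special cube and on all increments except the first one in the cube of $y$. The terms with $k\ge1$ add up to $g(y-\xi_1)$ for a fixed function $g$ with $\|\nabla^2g\|\le1/2$. Thus
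\[
\nabla_y\Phi(x,y)=\xi_1-\xi_0+\nabla g(y-\xi_1).
\]
As a function of $\xi_1$, the right side has a $2$-Lipschitz inverse. Its density is therefore at most $2^d/\vol B(0,\epsilon r_0)=O(M)$. So $\mu$ is $C_2M$-diffuse at every support point, for a constant $C_2\ge C_1$.

\emph{The optimal items.} We have $1\ge\chi_0\ge\chi_1\ge\dots\ge0$, and
\[
Q_0-\sum_{k<H}\chi_k(Q_k-Q_{k+1})=(1-\chi_0)Q_0+\sum_{0<k<H}(\chi_{k-1}-\chi_k)Q_k+\chi_{H-1}Q_H\ge0 .
\]
So $\Phi(x,y^i)-p_i\le0$ unless $y^i$ lies in the ball $B(\xi_H,r_H)$ of the special cube. In that ball there is a support point within $\sqrt\epsilon\,r_H/2$ of $\xi_H$, where the value is $\epsilon r_H^2-Q_H>0$. Hence every optimal item lies in that ball.

\emph{Counting calls.} We give the algorithm a more informative oracle. Each cube has a counter $j$, initially $0$, and its points $\xi_0,\dots,\xi_j$ are public. On a call at $y$, as long as $j<H$ and $y\in B(\xi_j,r_j)$ in the cube of $y$, the oracle reveals $\xi_{j+1}$ and increases $j$. When $j$ reaches $H$ the cube is \emph{complete}, and the oracle reveals whether it is special. The revealed data determine the value and the gradient at $y$.

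Given all earlier data, a newly revealed $\xi_{j+1}$ lies within $r_{j+1}$ of $y$ with probability at most $(r_{j+1}/(\epsilon r_j))^d\le1/2$. So each call increases the sum of the counters by at most $2$ in conditional expectation.

Let $W$ be the number of calls, and assume $\E W<\infty$. Regard the output as one more call. Since the output is optimal, the special cube is complete after this call. Until it is completed, the special cube is conditionally uniform among the incomplete ones. So the expected number of complete cubes at the end is at least $M/2$. Hence
\[
2(\E W+1)\ge HM/2 .
\]

Finally, choose $s$ maximal with $C_2s^d\le\Lambda$, and then $H$ maximal with $MC_1^H\le n$. If $\Lambda$ exceeds a large enough constant, then $M\ge8$ and $M\ge\Lambda/(2^dC_2)$. Since $n/M\ge C_1n/\Lambda\ge C_1$, we have $H\ge1$ and
\[
H\ge\tfrac12\log_{C_1}(n/M)\ge\tfrac12\log_{C_1}(2+n/\Lambda).
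\]
Thus $\E W\ge HM/8\ge c\Lambda\log(2+n/\Lambda)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:batch} (Fast transform on a fixed sample).}
Normalize about a fixed point of $Y$ in place of $y^1$, so that the normalization does not depend on the menu. Choose $b$ so that the probes are good with probability at least $1-\delta/2$.

Let $\mathcal N\subseteq Y$ be a $(1/n)$-net with at most $(3n)^d$ points. For each $y\in\mathcal N$, apply Lemma~\ref{lem:sampling} to the law of $z_x(y)$, with $\delta'=\delta/(2\#\mathcal N)$ and $\theta=C'\log(mn/\delta)/m$ for a large constant $C'$. With probability at least $1-\delta/2$, all $y\in\mathcal N$ and all boxes $P$ satisfy
\begin{equation}\label{eq:count}
\#\{a:z_{x_a}(y)\in P\}=O\bigl(\Lambda m\vol(P)+\log(mn/\delta)\bigr).
\end{equation}
(If $\theta>1/2$, this bound is trivial.) Neither event involves a menu. Assume both, and take any menu of at most $n$ items. Its graph is built in the stated time and gives exact answers, as in the proof of Theorem~\ref{thm:main}.

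Each box $P_{jk}$ lies in $\Omega$ and has $|P_{jk}|\ge\eta/(2n)$, so its width in every direction is at least a constant times $1/n$. Being centrally symmetric, it contains a ball with radius of that order, and so does its gate. Let $y\in\mathcal N$ be within $1/n$ of $y_v$. Since $z_x$ is $3$-Lipschitz, Lemma~\ref{lem:boxes}(d) shows that $z_x(y_v)\in E_v$ implies $z_x(y)\in C''E_v$ for a constant $C''$. By \eqref{eq:count}, a node of level $k$ is opened by $O(\Lambda m2^{-k}+\log(mn/\delta))$ of the inputs. This also holds for the root.

Sum this bound over all nodes, and over the parent of each leaf. By Proposition~\ref{prop:size}, the total query time is $O(\Lambda m\log n+n\log(mn/\delta))$. Since $n\log m\le n\log n+m$, the theorem follows. \hfill$\square$

\subsubsection{Applications (Section~\ref{sec:applications})}\label{app:applications}

\paragraph{Proof of Corollary~\ref{cor:ot} (Fast $c$-transform).}
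Proposition~\ref{prop:nondeg} applies with $X$ and $Y$ in either role. Use Theorem~\ref{thm:batch} once for each sample, with $n=m$ and $\delta=1/(2m)$. This gives (i). For (ii), first evaluate $f$ on $\tilde X$. Then evaluate the menu with items $(x_a,f(x_a))$ on $\tilde Y$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:power} (Power costs).}
We use the interaction lists of \citet{fmm}. Subdivide $[0,1]^d$ dyadically to depth $\lceil d^{-1}\log_2n\rceil$, which gives $O(n)$ cubes in all. Two cubes of equal depth are \emph{adjacent} if their closures meet. A cube $B$ is \emph{listed} for $x$ if it is not adjacent to the cube of the same depth containing $x$, but their parents are adjacent. There are $O(1)$ listed cubes at each depth, and they are found in time $O(\log n)$ by descending the subdivision.

Every support point lies in a listed cube, or in a finest cube adjacent to that of $x$. We evaluate points of the second kind directly. Each support point is of this kind with probability $O(\rho/n)$, so the expected cost is $O(\rho)$.

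Let $B$ have side $s$, and let $X_B$ be the set of $x$ for which it is listed. On $X_B\times B$ we have $s\le\|x-y\|\le4\sqrt d\,s$. So the kernel is $(G,K)$-smooth there, with $G=O(s^{q-1})$, $K=O(s^{q-2})$ and $D=\sqrt d\,s$. For each cube with at least two items, build the graph of Theorem~\ref{thm:main} with failure probability $\delta$ divided by the number of cubes. Each item belongs to $O(\log n)$ cubes, which gives the stated size and preprocessing time.

Since $q\ne1$, the map $x\mapsto\nabla_y\Phi(x,y)=\pm q\|y-x\|^{q-2}(y-x)$ is injective away from $y$. Its Jacobian has absolute value $q^d|q-1|\,\|x-y\|^{(q-2)d}$. Hence, if $\mu(X_B)>0$, the law $\mu$ of $x$ conditioned on $X_B$ is $\Lambda_B$-diffuse on $B$, with
\[
\mu(X_B)\Lambda_B=O\bigl(\rho\,s^{-(q-2)d}s^{(q-1)d}\bigr)=O(\rho s^d).
\]
The expected time spent in the graph of $B$ is thus $O(\rho s^d\log n)$. There are $s^{-d}$ cubes of side $s$ and $O(\log n)$ depths. \hfill$\square$

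\paragraph{Proof of Corollary~\ref{cor:nn} (Arbitrary data, random queries).}
Let $X$ be the unit ball and $Y$ the convex hull of the points. Take $\Phi(x,y)=\langle x,y\rangle$ and $p_i=\frac12\|y^i\|^2$, so that the optimal items are the nearest neighbors. The kernel is $(1,0)$-smooth and $\nabla_y\Phi(x,y)=x$, so the query distribution is $\rho$-diffuse. Apply Theorem~\ref{thm:main} with $\delta=1/n$. \hfill$\square$

\end{document}
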